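# The Cost of Bisecting $k$-means in Euclidean Space and its Connection to Zador's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the $k$-means cost of the bisecting $k$-means algorithm, known in data compression as greedy tree-structured vector quantization. By Zador's theorem, the optimal cost for a density on $\mathbb R^d$ decays like $k^{-2/d}$. Earlier analyses of the algorithm show that its cost tends to zero, or give an exponent that is correct only up to a constant factor.

The paper proves that the algorithm attains the rate $k^{-2/d}$ for every distribution with a finite moment of order greater than two. The bound holds for all $k$ and covers finite data sets.

The paper then determines the leading constant up to an absolute factor. If the distribution is not purely singular, then for all large $k$ the algorithm is a constant approximation for $k$-means. The approximation ratio depends on neither the distribution nor the dimension.

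## 1 Introduction

In $k$-means clustering, the input is a probability distribution $\mu$ on $\mathbb R^d$, for example the uniform distribution on a data set. The goal is to divide space into $k$ clusters while minimizing the mean squared distance from a point to the centroid of its cluster. Let $\mathrm{OPT}_k$ be the minimum.

The **bisecting $k$-means** algorithm starts with one cluster. It repeatedly picks a cluster and replaces it by its optimal $2$-means partition. There are two standard ways to pick. The **cost rule** takes the cluster of largest cost, and the **gain rule** takes the cluster whose split saves the most. Let $D_k$ be the cost once there are $k$ clusters. The method is widely used in clustering (Steinbach, Karypis, and Kumar 2000) and in compression (Buzo et al. 1980; Makhoul, Roucos, and Gish 1985; Riskin and Gray 1991).

**The Optimal Cost:** Let $\alpha=d/(d+2)$. Let $f$ be the density of the absolutely continuous part of $\mu$, and put $\|f\|_\alpha=(\int f^\alpha)^{1/\alpha}$. If $\mu$ has a finite moment of some order $p>2$, then Zador's theorem states that
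$$\lim_{k\to\infty}k^{2/d}\,\mathrm{OPT}_k=Q_d\|f\|_\alpha<\infty,$$
where $Q_d\ge d/(2\pi e)$ depends only on $d$ (Zador 1982; Bucklew and Wise 1982; Graf and Luschgy 2000).

**The Cost of Greedy Trees:** Much less is known about $D_k$. Nobel and Olshen (1996) and Nobel (1997) studied when greedy growing terminates and when its cost tends to zero. Neuhoff and Lee (1991) estimated the loss of tree-structured quantizers under a model of their cell shapes; see also Gray and Neuhoff (1998).

Dasgupta and Freund (2008) obtained the rate $k^{-1/O(d)}$ for random projection trees. Verma, Kpotufe, and Dasgupta (2009) extended this to $2$-means trees of fixed depth on bounded data, with a second kind of split added to remove outliers. Those bounds adapt to intrinsic dimension, but they lose a constant factor in the exponent.

To our knowledge, it has remained open whether greedy splitting obeys Zador's law. Early cuts can never be undone, and they may slice distant mass into many thin clusters. This is the question the paper settles.

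**Results:** The following hold for both rules, for any tie-breaking, and for every $\mu$ with a finite moment of order $p>2$.

- For every $k$, we have $D_k\le C_{d,p}\,(\int|x|^p d\mu)^{2/p}\,k^{-2/d}$ (Theorem 4.1).
- There is an absolute constant $C$ with $\limsup_k k^{2/d}D_k\le Cd\,\|f\|_\alpha$ (Theorem 6.1). So $\limsup_k D_k/\mathrm{OPT}_k$ is at most an absolute constant when $f\neq0$, and $D_k=o(k^{-2/d})$ when $\mu$ is singular.
- The limiting ratio can exceed $1$, and the ratio at a fixed $k$ can be arbitrarily large (Section 7).

**Guiding Principle:** The starting point is an idea that Wang and Moseley (2020) used to analyze their Hierarchical-Revenue objective. If a large block of points lies near the hyperplane of a $2$-means split, then moving the whole block across lowers the cost. Thus every optimal split carries a geometric guarantee, and these guarantees can be summed over the tree.

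Here block moves give two guarantees. First, each split removes a substantial share of the cost, which forces a flat cluster to be cut across its long directions. This yields the exponent. Second, little mass lies near each cut, so a split is barely affected by Gaussian noise. This yields the absolute constant.

**Other Related Work:** Luschgy and Pagès (2015) proved rate optimality for a different greedy method, which adds centers one at a time and reassigns all points. It does not produce a hierarchy. Counting the cells above a cost threshold by Hölder's inequality goes back to Birman and Solomjak (1967). Cecini, De Vito, and Rosasco (2019) analyze quantization on a tree that is given in advance. Mirebeau and Cohen (2012) show that a greedy bisection of triangles corrects their shapes.

Moves of single points are studied by Telgarsky and Vattani (2010). Small mass near cluster boundaries appears as an assumption in Levrard (2015). Comparing a quantizer with additive noise is a classical device (Ziv 1985).

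## 2 Preliminaries

**Problem Input:** Fix $p>2$ and a finite measure $\mu$ with a finite $p$-th moment. The letters $C,c$ denote positive absolute constants that may change from line to line. The symbols $\lesssim,\gtrsim$ hide constants that depend only on $d$ and $p$.

**$k$-means Objective:** A set $K$ with mass $m(K)=\mu(K)>0$ has a centroid $\rho(K)$ and a scatter matrix
$$S(K)=\int_K(x-\rho(K))(x-\rho(K))^{\mathsf T}d\mu .$$
Its eigenvalues are $\lambda_1(K)\ge\dots\ge\lambda_d(K)$. The **cost** of $K$ is $\Delta(K)=\operatorname{tr}S(K)$, and its radius is $s(K)=\sqrt{\Delta(K)/m(K)}$. To measure tails, define
$$U(K)=m(K)^{1-2/p}\Big(\inf_z\int_K|x-z|^pd\mu\Big)^{2/p},\qquad \Lambda(K)=\frac{U(K)}{\Delta(K)}\ge1 .$$
We omit the argument $K$ when it is clear.

For disjoint $A,B$ and $v=\rho(A)-\rho(B)$, expanding the square gives the **merge identity**
$$S(A\cup B)=S(A)+S(B)+\frac{m(A)m(B)}{m(A)+m(B)}\,vv^{\mathsf T}.\tag{1}$$
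Its trace is the identity from Ostrovsky et al. (2012) that Wang and Moseley use. The quantities $S,\lambda_j,\Delta,U$ are all monotone under inclusion.

**The Tree:** If $\Delta(K)>0$, an optimal $2$-means split $K\to(K_1,K_2)$ exists. Its centroids are distinct, their bisecting hyperplane $H$ carries no mass of $K$, and the two parts are the two sides of $H$ (Graf and Luschgy 2000, Section 4).

Start from an open convex set of full measure, and keep splitting every cluster of positive cost. The resulting **nodes** are open convex sets. Both rules select subtrees of this tree, and they stop early if the cost reaches zero. A node counts as its own descendant. An **antichain** is a family of pairwise disjoint nodes.

Let $r(K)=|\rho(K_1)-\rho(K_2)|$, and let $n$ be the unit normal of $H$. By (1), the **gain** $G(K)=\Delta(K)-\Delta(K_1)-\Delta(K_2)$ satisfies
$$G(K)=\frac{m(K_1)m(K_2)}{m(K)}r(K)^2,\qquad G(K)\,nn^{\mathsf T}\preceq S(K).\tag{2}$$

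Let $N(K,\delta)$ count the descendants of $K$ with cost at least $\delta$, and let $N(\delta)=N(\mathrm{root},\delta)$. The **frontier** $\mathrm{Fr}(K,\delta)$ consists of the maximal descendants with cost below $\delta$. Lemma 3.3 shows that $N(K,\delta)$ is finite, so the frontier has $N(K,\delta)+1$ members. Finally, put $L(K,\delta)=2+\log_+(U(K)/\delta)$.

## 3 Block Moves: What One Optimal Split Guarantees

This section compares an optimal split with the partitions obtained by moving a block. The first move separates the block from everything else.

**Lemma 3.1.** *If $A\subseteq K$ has positive mass, then $m(A)|\rho(A)-\rho(K)|^2\le G(K)$. Every descendant $J$ of $K$ has $G(J)\le2G(K)$.*

*Proof.* We may assume $m(A)<m(K)$. By (1), the partition $(A,K\setminus A)$ saves $\frac{m(A)m(K)}{m(K)-m(A)}|\rho(A)-\rho(K)|^2$, and this is at most $G(K)$. For the second claim, use $G(J)\le\sum_{i=1,2}m(J_i)|\rho(J_i)-\rho(K)|^2$. ∎

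The second move carries a block across the hyperplane. It is a quantitative form of the argument of Wang and Moseley.

**Lemma 3.2.** *For every $t>0$, $\ \mu\{x\in K:\operatorname{dist}(x,H)\le t\}\le 8\,m(K)\,t/r(K)$.*

*Proof.* We may assume $t<r/8$. Write $m_i,\rho_i$ for the masses and centroids of the children. Suppose the points of $K_1$ within distance $t$ of $H$ have mass $w>0$ and centroid $z$. Then $w<m_1$, since $\rho_1$ is at distance $r/2$ from $H$. Moving this block to $K_2$ cannot lower the cost, so (1) gives
$$\frac{wm_1}{m_1-w}|z-\rho_1|^2\le\frac{wm_2}{m_2+w}|z-\rho_2|^2\le w|z-\rho_2|^2 .$$
Therefore
$$\frac w{m_1}\le\frac{|z-\rho_2|^2-|z-\rho_1|^2}{|z-\rho_2|^2}\le\frac{2rt}{r^2/4}.$$
Add the same bound for $K_2$. ∎

The next lemma says that heavy tails reduce the gain only logarithmically. Its proof is in Appendix A.

**Lemma 3.3.** *Every node of positive cost has $G(K)\gtrsim\Delta(K)/(2+\log\Lambda(K))$. Consequently $N(K,\delta)\lesssim L(K,\delta)\,\Delta(K)/\delta$.*

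The last lemma reduces both theorems to counting nodes.

**Lemma 3.4.** *Suppose $N(\delta)\le\Gamma\delta^{-\alpha}$ for all $\delta<\delta_0$. Then $D_k\le2\Gamma^{1/\alpha}k^{-2/d}$ under both rules, whenever $(\Gamma/k)^{1/\alpha}<\delta_0$.*

*Proof.* If $(\Gamma/k)^{1/\alpha}<\delta<\delta_0$, then $N(\delta)\le k-1$. The cost rule splits these $N(\delta)$ nodes first, so its cost is at most $k\delta$. Let $\delta$ decrease to $(\Gamma/k)^{1/\alpha}$.

It remains to show that the gain rule is at most twice as costly. Let $P$ and $P'$ be the sets of nodes split by the gain rule and the cost rule. Let $g$ be the smallest gain in $P$. When that split was made, every cluster had gain at most $g$. So every node outside $P$ has gain at most $2g$, by Lemma 3.1.

Let $D$ be the cost after splitting $P\cup P'$. The gain rule has cost at most $D+2g|P'\setminus P|$, and the cost rule has cost at least $D+g|P\setminus P'|$. The two set differences have the same size. ∎

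## 4 Bisecting $k$-means Attains the Optimal Rate

This section proves the following theorem. Put
$$\alpha_j=\frac j{j+2},\qquad \beta=\alpha_{d-1},\qquad \varepsilon=\frac{\alpha-\beta}7 ,$$
and note that $7\varepsilon\le1/(d+2)$.

**Theorem 4.1.** *For every probability measure $\mu$ with a finite $p$-th moment and every $\delta>0$,*
$$\sum_{K:\ \Delta(K)\ge\delta}\Big(\frac{U(K)}\delta\Big)^{\varepsilon}\lesssim\Big(\frac{U(\mathrm{root})}\delta\Big)^{\alpha}.\tag{3}$$
*In particular, $D_k\lesssim U(\mathrm{root})\,k^{-2/d}$ for every $k$.*

The analysis separates two kinds of nodes. A node whose smallest eigenvalue is large takes up volume, so such nodes are few.

**Lemma 4.2.** *Let $\mu$ be a probability measure with $\int|x|^pd\mu\le1$. Every antichain $\mathcal A$ of nodes of positive cost satisfies*
$$\sum_{K\in\mathcal A}\lambda_d(K)^\alpha\Lambda(K)^{1/(d+2)}\lesssim\mu\Big(\bigcup\mathcal A\Big)^{\alpha(1-2/p)} .$$

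Below a node with a small eigenvalue, the algorithm runs at the faster rate of a lower dimension.

**Lemma 4.3.** *For $0\le j<d$ there is $b_j=b_j(d,p)>0$ with the following property. If $L\ge L(K,\delta)$ and $\lambda_{j+1}(K)\le\delta L^{-b_j}$, then $N(K,\delta)\le L^{b_j}(\Delta(K)/\delta)^{\alpha_j}$.*

Both lemmas are proved in Appendix A. Write $b=b_{d-1}$.

*Proof of Theorem 4.1.* Assume $\delta\le\Delta(\mathrm{root})$. Translate and scale so that $U(\mathrm{root})=\int|x|^pd\mu=1$.

For a node of positive cost, set $T=T(K)=(A_0\Lambda(K))^\varepsilon$ and $L=L(K,\Delta(K)/T)$. When $A_0=A_0(d,p)$ is large, $T$ is large and $L\lesssim\log T$. Using Lemma 3.3, we can therefore fix $A_0$ so that every such node has
$$T\ge2,\qquad L^b\le T,\qquad L^bT^\beta+1\le\tfrac12T^{\beta+\varepsilon},\qquad N(K,\Delta(K)/T)+1\le T^2 .$$
Call $K$ **flat** if $\lambda_d(K)\le\Delta(K)/T^2$, and **round** otherwise. The **successors** of $K$ are the nodes of $\mathrm{Fr}(K,\Delta(K)/T)$. Every node has at most $T^2$ successors. By Lemma 4.3, a flat node has at most $\frac12T^{\beta+\varepsilon}$.

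The **anchors** are the root and, recursively, the successors of anchors that have positive cost. Give each anchor of cost at least $\delta$ the weight
$$w(K)=(\Delta(K)/\delta)^{\beta+\varepsilon}(U(K)/\delta)^{3\varepsilon},$$
and let $W<\infty$ be the total weight.

Charge each term of (3) to the last anchor on the path to its node. An anchor $K$ receives at most $T^2(U(K)/\delta)^\varepsilon$. This is $\lesssim w(K)$, because $\Lambda(K)\le U(K)/\delta$. So the left side of (3) is $\lesssim W$.

The successors of a flat anchor $K$ have total weight at most $w(K)/2$. Those of a round anchor have total weight at most $T^2w(K)\lesssim(\Delta(K)/\delta)^{\alpha-3\varepsilon}\Lambda(K)^{5\varepsilon}$. Let $\mathcal R_i$ be the round anchors with cost in $[2^i\delta,2^{i+1}\delta)$. Summing over all anchors and absorbing $W/2$ gives
$$W\lesssim\Big(\frac{U(\mathrm{root})}\delta\Big)^{\alpha-3\varepsilon}+\sum_{i\ge0}2^{i(\alpha-3\varepsilon)}\sum_{K\in\mathcal R_i}\Lambda(K)^{5\varepsilon}.\tag{4}$$

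Each $\mathcal R_i$ is an antichain, since $T\ge2$. Its members have $\lambda_d^\alpha\gtrsim(2^i\delta)^\alpha\Lambda^{-2\varepsilon}$. By Lemma 4.2, the inner sum in (4) is $\lesssim(2^i\delta)^{-\alpha}$. This proves (3). Every term of (3) is at least $1$, so Lemma 3.4 gives the bound on $D_k$. ∎

## 5 Uniform Inputs

This section obtains an absolute constant when $\mu$ is Lebesgue measure on a bounded open convex set $\Omega$. Take $\Omega$ as the root and fix $p=4$. All proofs are in Appendix B.

**Theorem 5.1.** *There is an absolute constant $C_*\ge1$ with the following property. For every $d$ and $\zeta>0$ there is $N_0=N_0(d,\zeta)$ such that, for all $\Omega$ and $\delta$,*
$$N(\delta)\le C_*(d/\delta)^\alpha\operatorname{vol}(\Omega)+\zeta\,(\Delta(\Omega)/\delta)^\alpha+N_0 .$$

The first step is that splits of convex bodies are balanced.

**Lemma 5.2.** *Every split has $G(K)\ge c\Delta(K)/d$, $\ m(K_i)\ge c\,m(K)$, and $\Delta(K_i)\ge c\Delta(K)$.*

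The main step uses a potential. Let $d\ge64$ and $a=1-16/d$. Let $g_K$ be the convolution of $\mathbf 1_K$ with the Gaussian density of covariance $\sigma^2I$, and define
$$\Phi_\sigma(K)=\int g_K^{\,a}.$$
By Lemma 3.2, the two smoothed children overlap very little. So a split barely raises the potential.

**Lemma 5.3.** *$\Phi_\sigma(K_1)+\Phi_\sigma(K_2)\le\big(1+\frac Cd\sqrt{\sigma/r(K)}\big)\Phi_\sigma(K)$.*

A node with small volume has a large potential relative to its mass. Summing Lemma 5.3 over the tree therefore shows that such nodes rarely have a large radius.

**Lemma 5.4.** *Let $d\ge64$, $\operatorname{vol}(\Omega)=1$ and $\operatorname{diam}\Omega\le R_0$. For $v\le v_0(d,R_0)$, there are at most $C/v$ maximal nodes of mass below $v$. They partition $\Omega$ up to a null set, and their total cost is at most $Cd\,v^{2/d}$.*

## 6 Bisecting $k$-means Approximates Zador's Constant

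This section passes from uniform inputs to all inputs.

**Theorem 6.1.** *There is an absolute constant $C$ such that every probability measure on $\mathbb R^d$ with a finite moment of order $p>2$ satisfies*
$$\limsup_{k\to\infty}k^{2/d}D_k\le Cd\,\|f\|_\alpha .$$
*If $f\ne0$, then $\limsup_k D_k/\mathrm{OPT}_k\le2\pi eC$.*

The next lemma says that most well-shaped nodes of small cost behave like uniform inputs. Its proof is in Appendix C.

**Lemma 6.2.** *Fix $M,M'\ge1$ and $\zeta>0$. For each $\delta$, let $\mathcal A_\delta$ be an antichain of nodes with*
$$\delta\le\Delta(K)\le M\delta,\qquad\lambda_d(K)\ge\delta/M',\qquad U(K)\le M'\delta .$$
*As $\delta\to0$, all but $o(\delta^{-\alpha})$ of its members satisfy*
$$N(K,\delta)\le C_*(d/\delta)^\alpha\int_Kf^\alpha+\zeta M^\alpha+N_0+1.\tag{5}$$

*Proof of Theorem 6.1.* Scale so that $\int|x|^pd\mu\le1$, and assume the root has positive cost. Fix $M\ge1$ and $\zeta>0$. For small $\delta$, let $\mathcal F=\mathrm{Fr}(\mathrm{root},M\delta)$. Then
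$$N(\delta)=N(M\delta)+\sum_{K\in\mathcal F}N(K,\delta).$$
Put $y_K=\max\{1,U(K)/(M\delta)\}$ and $L_K=2+\log(My_K)$. Each node of $\mathcal F$ has a parent of cost at least $M\delta$, so (3) gives
$$N(M\delta)\le|\mathcal F|\le\sum_{K\in\mathcal F}y_K^\varepsilon\lesssim(M\delta)^{-\alpha}.$$
Divide the members of $\mathcal F$ with cost at least $\delta$ into three groups.

1. If $\lambda_d(K)\le\delta L_K^{-b}$, then Lemma 4.3 gives $N(K,\delta)\le L_K^bM^\beta\lesssim M^{\beta+\varepsilon}y_K^\varepsilon$. These nodes contribute $\lesssim M^{-6\varepsilon}\delta^{-\alpha}$.
2. If $y_K\ge M^{2/\varepsilon}$, then Lemma 3.3 gives $N(K,\delta)\lesssim L_KM\lesssim y_K^\varepsilon$. These nodes contribute $\lesssim M^{-\alpha}\delta^{-\alpha}$.
3. The rest satisfy the hypotheses of Lemma 6.2 for some $M'=M'(M,d,p)$. By Lemma 3.3, their values $N(K,\delta)$ are bounded independently of $\delta$. So the exceptions to (5) contribute $o(\delta^{-\alpha})$.

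Summing (5) over the remaining nodes gives
$$\limsup_{\delta\to0}\delta^\alpha N(\delta)\le C_*d^\alpha\int f^\alpha+C_{d,p}\big(\zeta+M^{-6\varepsilon}+(N_0+1)M^{-\alpha}\big).$$
Let $M\to\infty$ and then $\zeta\to0$. Since $1/\alpha\le3$, Lemma 3.4 proves the first claim with $C=2C_*^3$. The second claim follows from Zador's theorem. ∎

## 7 Limits of the Guarantee

Two examples show that the form of Theorem 6.1 is necessary.

**The ratio need not tend to one.** Let $\mu$ be uniform on $[0,1]$ and $k=3\cdot2^{t-1}$. Half of the mass lies in intervals of length $2^{-t}$, and half lies in intervals of length $2^{-t-1}$. Since $\mathrm{OPT}_k=1/(12k^2)$, the ratio is $45/32$.

**The ratio is unbounded at a fixed $k$.** Put mass $1$ at each of $\pm1$, and a small mass $w$ at each of $\pm w$. The cut at $0$ costs $2w(1-w)^2/(1+w)$. The other cuts cost at least $2w/(1+2w)$, which is larger. So $D_3=w(1-w)^2/(1+w)$, while $\mathrm{OPT}_3\le2w^3$.

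## 8 Conclusion

This paper showed that greedy optimal $2$-means splits obey Zador's law up to an absolute factor. The guarantee concerns exact splits and greedily grown trees, and the constant has not been optimized.

Several questions remain. What is the best constant as $d\to\infty$? What is the exact rate when every cluster is split to the same depth? Does the rate $k^{-2/j}$ hold for data on a $j$-dimensional manifold?

## References

- Birman, M. Š., and Solomjak, M. Z. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.
- Borell, C. 1974. Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Bucklew, J., and Wise, G. 1982. Multidimensional asymptotic quantization theory with $r$th power distortion measures. *IEEE Trans. Inf. Theory* 28.
- Buzo, A.; Gray, A.; Gray, R.; and Markel, J. 1980. Speech coding based upon vector quantization. *IEEE Trans. ASSP* 28.
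- Cecini, E.; De Vito, E.; and Rosasco, L. 2019. Multi-scale vector quantization with reconstruction trees. arXiv:1907.03875.
- Dasgupta, S., and Freund, Y. 2008. Random projection trees for vector quantization. arXiv:0805.1390.
- Fradelizi, M.; Madiman, M.; and Wang, L. 2016. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*.
- Graf, S., and Luschgy, H. 2000. *Foundations of Quantization for Probability Distributions*. Springer.
- Gray, R., and Neuhoff, D. 1998. Quantization. *IEEE Trans. Inf. Theory* 44.
- Levrard, C. 2015. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* 43.
- Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Luschgy, H., and Pagès, G. 2015. Greedy vector quantization. *J. Approx. Theory* 198.
- Makhoul, J.; Roucos, S.; and Gish, H. 1985. Vector quantization in speech coding. *Proc. IEEE* 73.
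- Mirebeau, J.-M., and Cohen, A. 2012. Greedy bisection generates optimally adapted triangulations. *Math. Comp.* 81.
- Neuhoff, D., and Lee, D. 1991. On the performance of tree-structured vector quantization. In *ICASSP*.
- Nobel, A. 1997. Recursive partitioning to reduce distortion. *IEEE Trans. Inf. Theory* 43.
- Nobel, A., and Olshen, R. 1996. Termination and continuity of greedy growing for tree-structured vector quantizers. *IEEE Trans. Inf. Theory* 42.
- Ostrovsky, R.; Rabani, Y.; Schulman, L.; and Swamy, C. 2012. The effectiveness of Lloyd-type methods for the $k$-means problem. *J. ACM* 59.
- Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
- Riskin, E., and Gray, R. 1991. A greedy tree growing algorithm for the design of variable rate vector quantizers. *IEEE Trans. Signal Process.* 39.
- Steinbach, M.; Karypis, G.; and Kumar, V. 2000. A comparison of document clustering techniques. In *KDD Workshop on Text Mining*.
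- Telgarsky, M., and Vattani, A. 2010. Hartigan's method: $k$-means clustering without Voronoi. In *AISTATS*.
- Verma, N.; Kpotufe, S.; and Dasgupta, S. 2009. Which spatial partition trees are adaptive to intrinsic dimension? In *UAI*.
- Wang, Y., and Moseley, B. 2020. An objective for hierarchical clustering in Euclidean space and its connection to bisecting K-means. In *AAAI*. arXiv:2008.13235.
- Zador, P. 1982. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory* 28.
- Ziv, J. 1985. On universal quantization. *IEEE Trans. Inf. Theory* 31.

# Appendix

## A Proving the Optimal Rate

**Proof of Lemma 3.3.** Restrict $\mu$ to $K$, and normalize so that $m=U=1$ and $\rho=0$. Then $\int|x|^pd\mu\le2^p$ and $\Lambda=1/\Delta$. Apply Lemma 3.1 to the $2d$ blocks $\{\pm x_i>t/\sqrt d\}$. This gives $\mu\{|x|>t\}\le2d^2G/t^2$.

Now write $\Delta=\int_0^\infty2t\,\mu\{|x|>t\}\,dt$. The range $t\le\sqrt\Delta/2$ contributes at most $\Delta/4$. So does the range $t\ge t_1=(2^{p+2}/\Delta)^{1/(p-2)}$, by the moment bound. Therefore
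$$\Delta/2\le4d^2G\log(2t_1/\sqrt\Delta)\lesssim G\,(2+\log\Lambda).$$

It follows that each node counted by $N(K,\delta)$ has gain $\gtrsim\delta/L(K,\delta)$. These gains sum to at most $\Delta(K)$. ∎

The next lemma turns scatter into volume.

**Lemma A.1.** *Let $J$ be a node and $E$ a subspace with $e^{\mathsf T}S(J)e\ge\eta\Delta(J)>0$ for all unit $e\in E$. Let $Y$ be a positive definite quadratic form with $\int_JY(x-\rho(J))\,d\mu\le2m(J)$. Then the projection onto $E$ of the **core** $\{x\in J:Y(x-\rho(J))\le1\}$ contains a ball of $E$ with radius $\gtrsim\sqrt\eta\,s(J)$.*

*Proof.* Fix a unit $e\in E$, and let $\tau$ be the supremum of $|\langle x-\rho,e\rangle|$ over the core. Since $J$ is convex and contains $\rho$, every $x\in J$ has $\langle x-\rho,e\rangle^2\le\tau^2(1+Y(x-\rho))$. Integrating gives $\eta\Delta\le3\tau^2m$.

So the projected core is a convex set with width at least $\sqrt{\eta/3}\,s$ in every direction of $E$. John's theorem supplies the ball. ∎

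**Proof of Lemma 4.2.** We may ignore nodes with $\lambda_d=0$. Let $q=\sqrt{U/m}=s\sqrt\Lambda$. Let $R=R(K)\ge1$ be the $L^p$ mean of $1+|x|$ over $K$. Then $q\le R$, $|\rho|\le R$, and $\sum_{\mathcal A}mR^p\le2^p$.

Apply Lemma A.1 with $Y(y)=|y|^2/s^2$. It shows that $K\cap B(\rho,s)$ contains a ball of radius $\gtrsim\sqrt{\lambda_d/m}$. The set $K$ also contains $\rho$ and a point at distance $q$ from $\rho$. One of these two points is at distance at least $q/2$ from the center of the ball. Taking the convex hull, and using $s\ge\sqrt{\lambda_d/m}$, gives
$$\operatorname{vol}(K\cap B(0,2R))\gtrsim(\lambda_d/m)^{d/2}\sqrt\Lambda .$$
Equivalently, $\lambda_d^\alpha\Lambda^{1/(d+2)}\lesssim m^\alpha\operatorname{vol}(K\cap B(0,2R))^{1-\alpha}$.

Consider the nodes with $R\in[2^i,2^{i+1})$. Their volumes in this bound sum to $\lesssim2^{id}$, and their masses sum to $\lesssim\min\{2^{-ip},\mu(\bigcup\mathcal A)\}$. By Hölder's inequality, they contribute $\lesssim(4^i\min\{2^{-ip},\mu(\bigcup\mathcal A)\})^\alpha$. Sum over $i\ge0$. ∎

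Lemma 4.3 needs a similar packing bound inside a $j$-dimensional plane.

**Lemma A.2.** *There is $c_1=c_1(d,p)>0$ with the following property. Let $1\le j<d$, $0<\eta\le1$, $L\ge L(K,\delta)$ and $\lambda_{j+1}(K)\le c_1\eta\delta/L$. Let $\mathcal A$ be an antichain of descendants $J$ of $K$ with $\Delta(J)\ge\delta$ and $\lambda_j(J)\ge\eta\Delta(J)$. Then*
$$\sum_{J\in\mathcal A}\Delta(J)^{\alpha_j}\lesssim L\eta^{-1}\Delta(K)^{\alpha_j}.$$

*Proof.* Put $\lambda=c_1\eta\delta/L$. Let $E$ be spanned by the top $j$ eigenvectors of $S(K)$. Let $\pi,\pi^\perp$ be the projections onto $E,E^\perp$, and translate so that $\rho(K)=0$.

*Each node gives a ball in $E$.* For $J\in\mathcal A$, the matrix $S(J)^{1/2}\pi^\perp S(J)^{1/2}$ has norm at most $\lambda$, because $S(J)\preceq S(K)$. By Weyl's inequality, the $j$-th eigenvalue of $S(J)^{1/2}\pi S(J)^{1/2}$ is at least $\lambda_j(J)-\lambda\ge\eta\Delta(J)/2$. The matrix $\pi S(J)\pi$ has the same eigenvalues.

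Let $h_J^2=d\lambda/m(J)$, so that $\int_J|\pi^\perp x|^2d\mu\le m(J)h_J^2$. Apply Lemma A.1 with
$$Y(y)=|\pi y|^2/s(J)^2+|\pi^\perp y|^2/h_J^2 .$$
The core lies within $2h_J$ of $E$. Its projection contains a closed ball with center $z_J$ and radius $t_J\gtrsim\sqrt\eta\,s(J)$. Since $h_J^2\le dc_1\eta\,s(J)^2$, a small $c_1$ ensures $t_J\ge4h_J$.

*The half-size balls are disjoint.* Two members $J,J'$ of $\mathcal A$ are separated by the hyperplane of their least common ancestor. That ancestor has gain $\gtrsim\delta/L$ by Lemma 3.3. By (2), its normal satisfies $|\pi^\perp n|^2\lesssim\lambda L/\delta\le c_1$. So $|\pi^\perp n|\le|\pi n|$ when $c_1$ is small.

Let $\varphi$ be the signed distance to the hyperplane, positive on $J$, and orient $n=\nabla\varphi$. Some point of the core projects to $z_J-t_J\pi n/|\pi n|$. Evaluating $\varphi$ at that point gives
$$\varphi(z_J)>(t_J-2h_J)|\pi n|\ge t_J|\pi n|/2 .$$
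Hence the ball of radius $t_J/2$ about $z_J$ in $E$ lies on the side of $J$. The same holds for $J'$.

*Counting.* Let $R_J^2$ be the mean of $|x|^2$ over $J$. The ball of $J$ lies in $B(0,2R_J)$, and $\sum m(J)R_J^2\le\Delta(K)$. The nodes with $R_J\in[R,2R)$ therefore satisfy
$$\sum s(J)^j\lesssim\eta^{-j/2}R^j,\qquad\sum m(J)\le\Delta(K)/R^2 .$$
Since $\Delta^{\alpha_j}=m^{\alpha_j}(s^j)^{1-\alpha_j}$, Hölder's inequality shows that they contribute $\lesssim\eta^{-1}\Delta(K)^{\alpha_j}$.

Finally, normalize so that $m(K)=U(K)=1$. Then $R_J^2\ge\delta$ and $\delta R_J^{p-2}\le m(J)R_J^p\le2^p$. So the number of dyadic ranges that occur is $\lesssim L$. ∎

**Proof of Lemma 4.3.** We use induction on $j$. Since $L\ge2$, constants can be absorbed into powers of $L$. For $j=0$, choose $2^{b_0}>d$. Then $\Delta(K)<\delta$, so $N(K,\delta)=0$.

Let $j\ge1$, and assume $\Delta=\Delta(K)\ge\delta$. Let $T$ be a fixed power of $L$, large enough that
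$$1+L^{b_{j-1}}T^{\alpha_{j-1}}\le T^{\alpha_j}/2 .$$
Put $\eta=1/(TL^{b_{j-1}})$. When $b_j$ is large, the hypothesis of Lemma A.2 holds.

For $t\ge T\delta$, consider a node $J\in\mathrm{Fr}(K,t)$ of cost at least $t/T$.

- If $\lambda_j(J)\le\eta t$, induction gives $N(J,t/T)\le L^{b_{j-1}}T^{\alpha_{j-1}}$.
- Otherwise $\lambda_j(J)\ge\eta\Delta(J)$. By Lemma A.2, there are $\lesssim L\eta^{-1}(T\Delta/t)^{\alpha_j}$ such nodes. By Lemma 3.3, each has $N(J,t/T)\lesssim LT$.

We have $N(K,t/T)=N(K,t)+\sum_JN(J,t/T)$. So the quantity $x(t)=(N(K,t)+1)(t/\Delta)^{\alpha_j}$ satisfies
$$x(t/T)\le x(t)/2+C_{d,p}L^2T/\eta .$$
The first value $t=\delta T^i$ above $\Delta$ has $x(t)\le T$. Iterating down to $\delta$ gives $x(\delta)\lesssim L^2T/\eta$. This is at most $L^{b_j}$ when $b_j$ is large. ∎

## B Proofs for Uniform Inputs

We use three standard facts. Here $X$ is uniform on a convex body.

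- **(F1)** Every seminorm satisfies $(\mathbb E\|X-\mathbb EX\|^4)^{1/4}\le C\,\mathbb E\|X-\mathbb EX\|$ (Borell 1974).
- **(F2)** A one-dimensional marginal of $X$ with standard deviation $\tau$ has density at most $1/\tau$ (Lovász and Vempala 2007).
- **(F3)** Marginals and convolutions of log-concave functions are log-concave (Prékopa 1973).

**Proof of Lemma 5.2.** Let $e$ be a top unit eigenvector of $S(K)$, and let $X$ be uniform on $K$. Apply Lemma 3.1 to the block $\{\langle x-\rho,e\rangle>0\}$. With (F1), this gives
$$G\ge\tfrac14m\,(\mathbb E|\langle X-\rho,e\rangle|)^2\ge c\lambda_1\ge c\Delta/d .$$

Let $K_1$ be the lighter child. By Cauchy–Schwarz and (F1),
$$G\le2m(K_1)|\rho(K_1)-\rho|^2\le2\int_{K_1}\langle x-\rho,n\rangle^2dx\le C\lambda_1\sqrt{m(K_1)/m}.$$
Together with $G\ge c\lambda_1$, this gives $m(K_1)\ge cm$.

Suppose a coordinate has standard deviation $\tau$ on $K$. By (F2), its conditional density on either child is at most $C/\tau$. So its variance there is at least $c\tau^2$. Summing over the coordinates gives $\Delta(K_i)\ge c\Delta(K)$. ∎

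**Proof of Lemma 5.3.** Write $g=g_K=g_1+g_2$, where $g_i=g_{K_i}$. Since $a\ge3/4$, every $0<y\le1/2$ satisfies
$$y^a+(1-y)^a-1\le(1-a)\big(y^a\log(1/y)+y\big)\le3(1-a)\sqrt y .$$
Take $y=\min(g_1,g_2)/g$, multiply by $g^a$, and integrate. Cauchy–Schwarz gives
$$\Phi_\sigma(K_1)+\Phi_\sigma(K_2)-\Phi_\sigma(K)\le\frac{48}d\Big(\int g^{2a-1}\Big)^{1/2}\Big(\int\min(g_1,g_2)\Big)^{1/2}.$$

The last integral is at most the mass that the noise carries across $H$. Let $Z$ be a standard normal variable. By Lemma 3.2,
$$\int\min(g_1,g_2)\le\mathbb E\,\mu\{x\in K:\operatorname{dist}(x,H)\le\sigma|Z|\}\le8m\sigma/r .$$

For the other integral we use a known consequence of log-concavity; see Fradelizi, Madiman, and Wang (2016). By (F3), $g$ is log-concave. So $g(y/t)^t$ is jointly log-concave in $(y,t)$ for $t>0$. By (F3) again, $t^d\int g^t$ is log-concave in $t$. Comparing its values at $2a-1$, $a$ and $1$ gives
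$$m\int g^{2a-1}\le\Big(\frac{a^2}{2a-1}\Big)^d\Phi_\sigma(K)^2\le e^8\,\Phi_\sigma(K)^2 .$$
The last three displays prove the lemma. ∎

**Proof of Lemma 5.4.** Let $\mathcal B$ be the maximal nodes of mass below $v$. By Lemma 5.2, masses decrease geometrically along every path, and each member of $\mathcal B$ has mass at least $cv$. So $\mathcal B$ partitions $\Omega$ and $|\mathcal B|\le C/v$. Put $u(K)=\Delta(K)/(d\,m(K))$. It remains to show that $\sum_{\mathcal B}mu\le Cv^{2/d}$.

*A potential that does not increase.* Fix a level $\ell>0$. Let $\sigma=\theta\sqrt\ell$ for a small absolute constant $\theta\le1$. Define
$$\chi(u)=2-(1+u/\ell)^{-1/4},\qquad\Psi(K)=\big(\Phi_\sigma(K)\,m(K)\,\chi(u(K))\big)^{1/2}.$$
The function $\chi$ is increasing and concave, with values in $[1,2]$.

Suppose $u=u(K)\ge\ell$, so that $u\chi'(u)\ge c(\ell/u)^{1/4}$. By Lemma 5.2, the mass-weighted average of $u(K_1)$ and $u(K_2)$ is at most $(1-c/d)u$. Concavity gives
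$$\sum_im(K_i)\chi(u(K_i))\le\Big(1-\frac cd(\ell/u)^{1/4}\Big)m\chi(u).$$
Also $r^2\ge4G/m\ge cu$. So the factor in Lemma 5.3 is at most $1+\frac Cd\sqrt\theta\,(\ell/u)^{1/4}$. Choose $\theta$ so that the product of the two factors is at most $1$. By Cauchy–Schwarz,
$$\Psi(K_1)+\Psi(K_2)\le\Psi(K)\qquad\text{whenever }u(K)\ge\ell.\tag{6}$$

Every node has $g_K\le m\sigma^{-d}$, and hence $\Phi_\sigma(K)\ge m\,\sigma^{16}m^{-16/d}$. So $\Psi(K)\ge m(K)\,\sigma^8v^{-8/d}$ for $K\in\mathcal B$.

*Summing over levels.* Let $\ell_i=2^iv^{2/d}$ and $\sigma_i=\theta\sqrt{\ell_i}$ for $i\ge0$. For $K\in\mathcal B$, let $u_*(K)$ be the least value of $u$ on the path from the root to $K$, endpoints included.

The nodes with $u_*<\ell_0$ refine an antichain on which $u<\ell_0$. By (1), they contribute at most $\ell_0$ to $\sum mu$.

Let $\mathcal B_i$ be the nodes with $u_*\in[\ell_i,\ell_{i+1})$. Inequality (6) at level $\ell_i$ holds along all of their paths. So $\sum_{\mathcal B_i}\Psi\le\Psi(\Omega)$, which gives
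$$\sum_{\mathcal B_i}m\le C\,16^{-i}\,\Phi_{\sigma_i}(\Omega)^{1/2}.$$

Group the nodes of $\mathcal B_i$ by the first node $J$ on their path with $u(J)<\ell_{i+1}$. These nodes $J$ form an antichain. By Jensen's inequality and (F1), the group of $J$ has
$$\sum mu^2\le d^{-2}\int_J|x-\rho(J)|^4dx\le C\,m(J)\,u(J)^2 .$$
Thus $\sum_{\mathcal B_i}mu^2\le C\ell_i^2$, and Cauchy–Schwarz gives
$$\sum_{\mathcal B_i}mu\le C\,2^{-i}v^{2/d}\,\Phi_{\sigma_i}(\Omega)^{1/4}.\tag{7}$$

If $\mathcal B_i$ is nonempty, then $\ell_i\le u(\Omega)$ and so $\sigma_i\le R_0$. We have $g_\Omega(y)\le\exp(-\operatorname{dist}(y,\Omega)^2/2\sigma^2)$. Steiner's formula gives $\operatorname{vol}(\Omega+B(0,t))\le1+C_{d,R_0}(t+t^d)$. Together these imply $\Phi_{\sigma_i}(\Omega)\le1+C_{d,R_0}2^{i/2}v^{1/d}$. So (7) sums to at most $Cv^{2/d}$ once $v\le v_0(d,R_0)$. ∎

**Proof of Theorem 5.1.** By scaling, assume $\operatorname{vol}(\Omega)=1$. We first prove a bound whose constants depend on $d$.

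Let $x$ be a point of $\overline K$ at the largest distance $R$ from $\rho(K)$. The set $(3x+K)/4$ has a $4^{-d}$ share of the volume of $K$, and it lies at distance at least $R/2$ from $\rho(K)$. Hence every node has $\operatorname{diam}K\lesssim s(K)$ and $\Lambda(K)\lesssim1$.

A round anchor therefore has $\lambda_d\gtrsim\Delta$. Lemma A.1 then gives $m\gtrsim s^d$, that is, $\Delta^\alpha\lesssim m$. So $|\mathcal R_i|\lesssim(2^i\delta)^{-\alpha}$, and (4) yields
$$N(\delta)\le C_d\,\delta^{-\alpha}+C_d(\Delta(\Omega)/\delta)^{\alpha-3\varepsilon}.$$
The last term is at most $\frac\zeta2(\Delta(\Omega)/\delta)^\alpha+N_0$ for a suitable $N_0$. This proves the theorem for the finitely many dimensions $d<64$. It also proves the theorem whenever $\zeta\Delta(\Omega)^\alpha\ge2C_d$.

In the remaining case, $d\ge64$ and $\operatorname{diam}\Omega\le R_0(d,\zeta)$. If $\Delta(K)\ge\delta$, then by Lemma 5.2 every node of $\mathrm{Fr}(K,\delta)$ has cost at least $c\delta$. So every node has $N(K,\delta)\le C\Delta(K)/\delta$.

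Take $v=(\delta/d)^\alpha$ in Lemma 5.4. For $\delta\le\delta_0(d,\zeta)$, we get
$$N(\delta)\le C/v+Cd\,v^{2/d}/\delta\le C(d/\delta)^\alpha .$$
For larger $\delta$, use $N(\delta)\le N(\delta_0)$ and enlarge $N_0$. ∎

## C Proving That Most Small Clusters Are Nearly Uniform

**Proof of Lemma 6.2.** Scale so that $\int|x|^pd\mu\le1$. In this proof, $O(\cdot)$ may depend on $M,M',d,p$. By Lemma 4.2, a subfamily of $\mathcal A_\delta$ with total mass $w$ has $O(w^{\alpha(1-2/p)}\delta^{-\alpha})$ members.

Fix $\xi>0$. By the Lebesgue differentiation theorem, Egorov's theorem and inner regularity, there are a set $E\subseteq\{f>0\}$ and a compact Lebesgue-null set $Z$ such that $\mu(\mathbb R^d\setminus(E\cup Z))\le\xi$ and
$$\sup_{x\in E}\frac{|\mu-f(x)\mathrm{Leb}|\,(B(x,t))}{f(x)\,t^d}\to0\qquad(t\to0).\tag{8}$$

*Discarding nodes.* Let $s_0=\delta^{1/(2d+4)}$. We discard three kinds of nodes.

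1. Nodes with $s>s_0$. Each has mass at most $M\delta/s_0^2$, so their total mass is $O(\delta^{1/(d+2)})$. Hence there are $o(\delta^{-\alpha})$ of them.
2. Nodes for which $B(\rho,2s)$ misses $E\cup Z$. This ball holds at least $3/4$ of the node's mass, so their total mass is at most $4\xi/3$. Hence there are $O(\xi^{\alpha(1-2/p)}\delta^{-\alpha})$ of them.
3. Nodes with $s\le s_0$ for which $B(\rho,2s)$ meets $Z$. By Lemma A.1, each contains a ball of radius comparable to $s$ inside $Z+B(0,3s_0)$. So $\sum s^d\to0$. Hölder's inequality gives $\sum\Delta^\alpha\le(\sum s^d)^{1-\alpha}\to0$. Hence there are $o(\delta^{-\alpha})$ of them.

Since $\xi$ is arbitrary, it suffices to show that every remaining node satisfies (5) when $\delta$ is small. Suppose instead that remaining nodes $K_n$ violate (5) along a sequence $\delta_n\to0$. Write $\rho_n,s_n$ for their centroids and radii. Then $s_n\to0$, and there are points $x_n\in E\cap B(\rho_n,2s_n)$.

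*The rescaled nodes converge.* Apply the map $y=(x-\rho_n)/s_n$, and divide all masses by $f(x_n)s_n^d$. By (8), the image of $\mu$ converges to Lebesgue measure in total variation on every ball. Let $\Omega_n$ and $\nu_n$ be the images of $K_n$ and $\mu|_{K_n}$. The threshold becomes $\delta_n'=\delta_n/(f(x_n)s_n^{d+2})$, and both sides of (5) are unchanged.

By Lemma A.1, each $\Omega_n\cap B(0,1)$ contains a ball of a fixed radius. By Blaschke's selection theorem, we may pass to a subsequence with $\mathbf 1_{\Omega_n}\to\mathbf 1_\Omega$ locally in $L^1$, for some nonempty open convex set $\Omega$.

The masses of the $\nu_n$ are bounded, since at least $3/4$ of each lies in $B(0,2)$. Their $p$-th moments are bounded, since $\Lambda(K_n)\le M'$. So with $\nu=\mathrm{Leb}|_\Omega$,
$$\int(1+|y|^2)\,d|\nu_n-\nu|\to0.\tag{9}$$
In particular $\Omega$ has finite volume, so it is bounded. Pass to a further subsequence with $\delta_n'\to\delta'\in[\Delta(\Omega)/M,\Delta(\Omega)]$.

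*The trees converge.* By (9), the mass and the first two moments of a Borel set converge uniformly over all sets, and sets of small mass have uniformly small second moments. So the cost of a set under $\nu_n$ converges uniformly to its cost under $\nu$.

The optimal gains therefore converge to the optimal gain of $\nu$, which is positive. This keeps the masses of both children away from zero, so a subsequence of the splitting hyperplanes converges. The limit is an optimal split of $\nu$, and (9) holds for the restrictions to each side. Repeat this argument and take a diagonal subsequence. The trees then converge, node by node, to a tree of optimal splits for $\Omega$.

The finitely many nodes of $\mathrm{Fr}(\Omega,\delta')$ have cost strictly below $\delta'$. So for large $n$, Theorem 5.1 gives
$$N(K_n,\delta_n)\le N(\Omega,\delta')\le C_*(d/\delta')^\alpha\operatorname{vol}(\Omega)+\zeta M^\alpha+N_0 .$$

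By (9), the densities of the absolutely continuous parts of the $\nu_n$ converge to $\mathbf 1_\Omega$ in $L^1$. Fatou's lemma gives
$$\liminf_n\ \delta_n^{-\alpha}\int_{K_n}f^\alpha\ge\delta'^{-\alpha}\operatorname{vol}(\Omega).$$
Thus $K_n$ satisfies (5) for large $n$, a contradiction. ∎
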